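# LINEARIZING GENERALIZED LINEAR BANDITS: A ONE-PASS REDUCTION VIA CENSORED GAUSSIAN FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Techniques that make linear bandits efficient, such as matrix sketching, have been carried over to generalized linear bandits (GLBs) one at a time. We show that the link can instead be removed before the learner sees the data. For self-concordant GLBs with bounded actions and parameter, we give a one-pass procedure that turns each reward into a real number or a blank, using $O(d\log T)$ memory and time per round. If the learner and the action sets depend on the rewards only through these outputs, the interaction is statistically close to a Gaussian *linear* bandit with the same parameter and randomly censored feedback. Neither the censoring rate nor the noise level depends on the dimension $d$.

Consequently, any deterministic linear bandit algorithm whose squared gaps sum to at most $D$ against adaptive action sets yields logistic regret $\widetilde O(\sqrt{DT/\kappa_\star}+\kappa_{\mathcal X}D)$. Here $1/\kappa_\star$ is the average slope at optimal actions and $1/\kappa_{\mathcal X}$ is the least slope at available actions. For logistic bandits with i.i.d. sets of at most $K$ actions, we obtain regret $\widetilde O(\sqrt{dT/\kappa_\star}+\kappa_{\mathcal X}d)$ with $\widetilde O(d)$ memory, $\widetilde O(Kd)$ time per round, and no spectral assumption. The notation $\widetilde O$ hides logarithms and polynomial factors in the parameter norm bound.

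## 1 INTRODUCTION

In a generalized linear bandit (Filippi et al., 2010), a learner repeatedly picks an action $x_t\in\mathcal X_t\subseteq\mathbb R^d$ and receives a reward with mean $\mu(x_t^\top\theta_\star)$. The link $\mu$ is known and $\theta_\star$ is not. The identity link gives linear bandits, while binary and count rewards lead to the logistic and Poisson links.

Progress on GLBs has largely repeated progress on linear bandits, with a new estimator and analysis each time. Recursive least squares was followed by one-pass GLB methods (Jun et al., 2017; Zhang et al., 2025). The finite-arm rate $\sqrt{dT}$ of Auer (2002) was followed by logistic versions with additive terms of order at least $d^2$ (Jun et al., 2021; Mason et al., 2022; Bae & Lee, 2026). Sketched linear bandits (Kuzborskij et al., 2019; Chen et al., 2020; Wen et al., 2026) were followed by a multinomial version (He et al., 2026) and by SGLB (Anonymous, 2026), which is our starting point.

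SGLB compresses a curvature-weighted Hessian with Frequent Directions (FD). Its authors explain why linear sketching arguments do not apply directly. They leave adaptive sketch sizes, a sharper lower-order term, and finite-arm rates as separate problems. Their bound also grows with the discarded spectrum, and becomes vacuous when that spectrum grows linearly in $T$.

These problems share one underlying question: *does the link make the problem harder in high dimension, in regret, memory, or time?* Mason et al. (2022) ask its statistical part explicitly.

**Table 1:** Logistic bandits, omitting logarithms and polynomial factors in the parameter norm bound. Here $\kappa$ is the worst-case inverse slope, $m$ is the sketch size, $\lambda$ is the regularizer, and $\varepsilon_m$ is each method's own spectral error. We write $\bar m=m(1+\varepsilon_m)$ and $D_m=(\lambda+\bar m)\bar m$. † marks a leading term only.

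| Algorithm | Action sets | Regret | Space |
|---|---|---|---|
| RS-GLinCB (Sawarni et al., 2024) | varying | $d\sqrt{T/\kappa_\star}+\kappa_{\mathcal X}d^2$ | stores data |
| HOMER (Mason et al., 2022) | fixed, $K$ arms | $\sqrt{dT/\kappa_\star}+\kappa d^2$ | stores data |
| SupSplitLog (Bae & Lee, 2026) | oblivious, $K$ arms | $\kappa\sqrt{dT}+(\kappa d)^{2.5}$ | stores data |
| GLB-OMD (Zhang et al., 2025) | varying | $d\sqrt{T/\kappa_\star}+\kappa d^2$ | $d^2$ |
| SGLB (Anonymous, 2026) | varying | $\sqrt{(1+\varepsilon_m)d(m+d\varepsilon_m)T/\kappa_\star}$ † | $md$ |
| **Corollary 1** | varying (Assumption 3) | $\sqrt{D_mT/\kappa_\star}+\kappa_{\mathcal X}D_m$ | $md$ |
| **Theorem 3** | i.i.d., $K$ arms | $\sqrt{dT/\kappa_\star}+\kappa_{\mathcal X}d$ | $d$ |

**Main Results.** For bounded self-concordant GLBs whose action sets do not react directly to the raw rewards, the answer is no, up to factors independent of $d$.

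- **Simulation (Theorem 1).** A one-pass procedure with $O(d\log T)$ memory converts the GLB into a censored Gaussian linear bandit. Guarantees that hold with sufficiently high probability in the latter also hold in the former.
- **Regret transfer (Theorem 2).** For every self-concordant link and oblivious action sets, linear regret bounds transfer at a cost polynomial in the slope bounds. For logistic rewards, squared-gap bounds of deterministic algorithms transfer with $\kappa_\star$ in the leading term and $\kappa_{\mathcal X}$ in the lower-order term. The same holds for Poisson rewards, with extra factors of the largest slope.
- **Near-linear memory (Theorem 3).** For logistic bandits with i.i.d. finite action sets, $\widetilde O(d)$ memory suffices for regret optimal in $d$ and $T$ up to logarithms, whatever the spectrum.

**Technical Contribution.** The proof has three parts. First, a chain of $O(\log T)$ gradient iterations predicts $x_t^\top\theta_\star$ with polylogarithmic cumulative slope-weighted *fourth-power* error, in any dimension. This requires the actions to be independent of the training noise. Second, a randomized map turns a reward into censored Gaussian feedback, with a divergence proportional to that error. Third, a change of measure removes the independence requirement. We analyze the predictor in the ideal linear bandit, where it cannot influence the learner, and its accuracy there forces the real interaction to be close to the ideal one.

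## 2 PRELIMINARY

### 2.1 Generalized Linear Bandits

There are $T\ge2$ rounds. Given the past and the action $x_t$ from a finite set $\mathcal X_t$, the reward $r_t$ has density $\exp(rz_t-F(z_t))$ with respect to a base measure, where $z_t=x_t^\top\theta_\star$. Its mean is $\mu(z_t)$, with $\mu=F'$.

**Assumption 1 (Bounded Domain).** All actions satisfy $\|x\|_2\le1$, and $\|\theta_\star\|_2\le S$ for a known $S\ge2$.

**Assumption 2 (Self-Concordant Link).** We have $|\mu''|\le\mu'$ on $\mathbb R$, and $0<\mu'\le L$ on $[-S,S]$ for a known $L\ge1$.

A model with dispersion $g$ and $|\mu''|\le R\mu'$ takes this form after replacing $(\theta_\star,r)$ by $(R\theta_\star,r/(gR))$. For logistic rewards we take $L=1$, and for Poisson rewards $L=e^S$.

**Assumption 3 (No Direct Access to Rewards).** The learner and the process generating the action sets depend on the rewards only through the outputs of Algorithm 1.

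This allows fixed, i.i.d., and oblivious action sets, as well as sets chosen adversarially from past actions.

Let $z_t^\star=\max_{x\in\mathcal X_t}x^\top\theta_\star$. The *gap* is $g_t=z_t^\star-z_t$, and $\mathrm{Regret}_T=\sum_t[\mu(z_t^\star)-\mu(z_t)]$. Define

$$\frac1{\kappa_\star}=\frac1T\sum_{t}\mu'(z_t^\star),\qquad \frac1{\kappa_{\mathcal X}}=\min_{t,\;x\in\mathcal X_t}\mu'(x^\top\theta_\star),\qquad \frac1\kappa=\min_{|z|\le S}\mu'(z).$$

We write $\Pi_I$ for projection onto an interval $I$, and $[v\pm w]$ for $[v-w,v+w]$. The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides polynomial factors in $S$ and $\log(T/\delta)$, and in $\log K$ for Theorem 3. Memory counts the real numbers kept between rounds.

When our algorithm evaluates $\mu$ outside $[-S,S]$, it uses the extension by tangent lines at $\pm S$. The extended link has $\mu'\le L$ everywhere, and $\log\mu'$ remains 1-Lipschitz.

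### 2.2 Censored Linear Bandits

The *censored linear bandit* with retention function $\pi$ and noise level $\sigma$ answers the action $x_t$ with

$$y_t=\begin{cases}x_t^\top\theta_\star+\mathcal N(0,\sigma^2)&\text{with probability }\pi(x_t^\top\theta_\star),\\ \bot&\text{otherwise.}\end{cases}$$

The coin and the noise are fresh and independent. A round is *retained* if $y_t\ne\bot$. Retained rounds are ordinary linear observations with constant noise variance.

### 2.3 Frequent Directions (Ghashami et al., 2016)

FD with $m$ rows and regularizer $\lambda$ maintains matrices $V_i\succeq\lambda I$ with $\operatorname{rank}(V_i-\lambda I)\le m$, using $O(md)$ memory. They satisfy $V_1=\lambda I$ and

$$V_{i+1}=V_i+x_ix_i^\top-E_i,\qquad E_i\succeq0,\qquad \sum_i\operatorname{Tr}E_i\le\lambda m\varepsilon_m. \tag{1}$$

Here $\varepsilon_m=\min_{0\le k<m}\sum_{j>k}s_j^2/(\lambda(m-k))$, where $s_1\ge s_2\ge\cdots$ are the singular values of the matrix of inserted rows.

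## 3 LINEARIZING GENERALIZED LINEAR BANDITS

### 3.1 The Linearization Bottleneck

Given a prediction $f$ of $z=x^\top\theta_\star$, the classical working response is $f+(r-\mu(f))/\mu'(f)$. For $f$ near $z$, its mean is $z+O((f-z)^2)$. Three obstacles prevent us from handing it to a linear learner.

First, its squared biases add up to about $\sum_t(f_t-z_t)^4$, which must be bounded independently of $d$. Second, its noise distribution depends on $f_t$. The learner could therefore discover the predictor's errors and choose actions aligned with them. Third, any output computed from one Bernoulli reward has its score (the derivative of its log-likelihood in $z$) in $[-\mu(z),1-\mu(z)]$. When $\mu(z)$ is small, symmetric noise would need a scale of order $1/\mu(z)$, which discards most of the information.

A multiscale predictor handles the first obstacle. Matching the entire target distribution handles the second. A retention probability that varies with $z$ handles the third, by shifting the score into the permitted interval.

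### 3.2 Proposed Method

Fix a confidence parameter $\ell\ge\log(4T)$. With small absolute constants $c_0$ and $c_1$, set

$$J=\lceil\log_2T\rceil,\quad \tau_j=c_02^{j-J},\quad \gamma_j=\frac{\tau_j^2}{32L\ell},\quad \bar r=3LS+8\ell,\quad p_0=\frac{c_1}{LS^3J^2\ell}.$$

**Target Model.** For $0<p\le p_0$, we use one of two modes.

- *Uniform mode*, for any link: $\pi(z)=p/\kappa$ and $\sigma=\sqrt{8\ell}\,\kappa\bar r$.
- *Curvature mode*, for logistic or Poisson rewards: $\pi(z)=\frac p8\mu'(z)^{1-1/S}$ and $\sigma=\sqrt{8\ell}\,S$.

For the two links of curvature mode, $\mu'(z)^{-1/S}\in[1/e,2e]$ on $[-S,S]$. Hence

$$\pi\le p\mu'\ \text{ in both modes},\qquad \pi\ge p\mu'/24\ \text{ in curvature mode}. \tag{2}$$

**Tangent Kernel.** Let $\psi$ be the symmetric density for which $\chi(u):=-\psi'(u)/\psi(u)$ equals $u/\sigma^2$ clipped to $[\pm\sqrt{8\ell}/\sigma]$. It is a Gaussian with its far tails made exponential. Define

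$$q_z(y)=2\pi(z)\psi(y-z),\qquad s_z(y)=\partial_z\log q_z(y)=(\log\pi)'(z)+\chi(y-z),$$

$$k_f(y\mid r)=q_f(y)\Big[1+\frac{r-\mu(f)}{\mu'(f)}\,s_f(y)\Big]. \tag{3}$$

The kernel is affine in $r$, and its mean agrees with $q_z$ to first order in $z-f$. Lemma 3 shows that it is a sub-probability density whenever Algorithm 1 uses it. The missing mass goes to $\bot$.

**Multiscale Predictor.** Level $j$ runs a gradient iteration with step size $\gamma_j$. It overrides the prediction of the slower levels only when the two differ by more than $3\tau_j$. Otherwise its update is linear in its own iterate, so its noise creates no nonlinear bias.

> **Algorithm 1: LINEARIZE**
>
> Initialize $u_1=\dots=u_J=0\in\mathbb R^d$. In each round, given the action $x$ and reward $r$:
>
> 1. Set $f^{(0)}=0$ and $f^{(j)}=\Pi_{[x^\top u_j\pm3\tau_j]}(f^{(j-1)})$ for $j=1,\dots,J$. Set $f=\Pi_{[-S,S]}(f^{(J)})$.
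> 2. Draw $j=0$ with probability $1/2$, and each $j\in\{1,\dots,J\}$ with probability $1/(2J)$.
> 3. If $j\ge1$, output $\bot$ and update
> $$u_j\leftarrow u_j+\gamma_j\big[r-\mu(f^{(j)})-\mu'(f^{(j)})(x^\top u_j-f^{(j)})\big]x.$$
> 4. If $j=0$, output $\bot$ when $|r-\mu(f)|>\bar r$, and otherwise output a draw from $k_f(\cdot\mid r)$.

The *transcript* consists of the action sets, the actions, the outputs $y_t$, and the randomness of the learner and of the action-set process.

**Theorem 1 (Simulation).** *Under Assumptions 1–3, run Algorithm 1 in uniform mode, or in curvature mode with logistic or Poisson rewards. Let $\mathbb P$ be the law of the transcript. Let $\mathbb Q$ be its law when the same learner and action-set process interact with the censored linear bandit $(\theta_\star,\pi,\sigma)$. Then, for every $d$, every $\theta_\star$, and every event $E$ of the transcript,*

$$|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{p/p_0}+e^{-\ell},\qquad \mathbb P(E)\le3\big(\mathbb Q(E)+e^{-\ell}\big)^{1/(8S)}.$$

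The proof is in Appendix A. The first inequality gives closeness in total variation when $p\ll p_0$. The second transfers small failure probabilities even at $p=p_0$. In particular,

$$\ell\ge8S\log(4T/\delta)\ \text{ and }\ \mathbb Q(E)\le4e^{-\ell}\quad\Longrightarrow\quad\mathbb P(E)\le\delta. \tag{4}$$

**Overall Complexity.** Algorithm 1 stores $J$ vectors and takes $O(d\log T)$ time per round. Sampling from (3) is a scalar operation, because the bracket is a constant plus an odd function of $y-f$. Toss a coin with the total mass, draw $\xi\sim\psi$, and choose between $f\pm\xi$ in proportion to $k_f(f\pm\xi\mid r)$.

## 4 ANALYSIS AND DISCUSSION

### 4.1 Regret Analysis

Given a linear bandit algorithm $\mathcal A$, define $\mathrm{Lin}(\mathcal A)$ as follows. It plays the action that $\mathcal A$ selects and passes the reward through Algorithm 1. If the output is a number, $\mathcal A$ receives it as its reward. If the output is $\bot$, the selection step is undone and its random bits are discarded. We take $p=p_0$ and $\ell=8S\log(4T/\delta)$ with $\delta\in(0,1)$, so that $1/p=\widetilde O(L)$.

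**Theorem 2 (Regret Transfer).** *Suppose Assumptions 1–3 hold. The hypotheses on $\mathcal A$ below concern the uncensored linear bandit with noise $\mathcal N(0,\sigma^2)$.*

*(a) Use curvature mode with logistic or Poisson rewards, so that $\sigma=\widetilde O(1)$. Let $\mathcal A$ be deterministic. Suppose that, against every adaptive choice of action sets, with probability at least $1-e^{-\ell}$ it satisfies $\sum_{i\le n}g_i^2\le D_n$ for all $n\le T$. The bound $D_n\ge1$ may depend on its first $n$ actions. Let $D$ be this bound evaluated on the retained rounds. Then, with probability at least $1-\delta$, $\mathrm{Lin}(\mathcal A)$ satisfies*

$$\mathrm{Regret}_T=\widetilde O\big(\sqrt{LDT/\kappa_\star}+L^2\kappa_{\mathcal X}D\big).$$

*(b) Use uniform mode with any link, so that $\sigma=\widetilde O(L\kappa)$. Let the action sets be oblivious, possibly random. Let $\mathcal A$ be any algorithm whose regret is at most $\mathcal R\ge1$, with probability at least $1-e^{-\ell}$, on the subsequence that keeps each set independently with probability $p/\kappa$. Then, with probability at least $1-\delta$, $\mathrm{Lin}(\mathcal A)$ satisfies $\mathrm{Regret}_T=\widetilde O(L^2\kappa\mathcal R)$.*

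The proof is in Appendix B. The hypothesis in (a) is what the usual optimistic analysis proves just before its final Cauchy–Schwarz step (Abbasi-Yadkori et al., 2011). In (b), subsampling preserves fixed, oblivious, and i.i.d. action sets. The actions and $\theta_\star$ are unchanged, so structure such as sparsity or low rank is preserved too.

As a first application, take an optimistic linear algorithm with an FD sketch, specified in Appendix B.2.

**Corollary 1 (Sketched GLBs).** *Under Assumptions 1–3, consider logistic or Poisson rewards. For any sketch size $m$ and any $\lambda\ge1$, a one-pass algorithm with $O((m+\log T)d)$ memory attains the bound of Theorem 2(a) with $D=(\lambda+\bar m)\bar m$. Here $\bar m=m(1+\varepsilon_m)$, and $\varepsilon_m$ is the spectral error of the retained actions.*

For logistic rewards with $\lambda=1$ and $\varepsilon_m=0$, the regret is $\widetilde O(m\sqrt{T/\kappa_\star}+\kappa_{\mathcal X}m^2)$. The lower-order term has the dependence on $\kappa_{\mathcal X}$ that Anonymous (2026) asks for, and no warm-up phase is needed.

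Our second application removes the spectral error altogether when the action sets are i.i.d. It replaces the Hessian sketch by averaged gradient iterations driven by synthetic noise.

**Theorem 3 (Near-Linear Memory).** *Under Assumptions 1–2, consider logistic or Poisson rewards. Let the action sets be i.i.d. from an arbitrary unknown distribution, with $|\mathcal X_t|\le K$. Algorithm 2 in Appendix C is one-pass, uses $\widetilde O(d)$ memory and $\widetilde O(Kd)$ time per round, and with probability at least $1-\delta$ satisfies*

$$\mathrm{Regret}_T=\widetilde O\big(\sqrt{LdT/\kappa_\star}+L^2\kappa_{\mathcal X}d\big).$$

For logistic rewards and constant $S$, the bound is $\widetilde O(\sqrt{dT})$ for all $T\ge d$. This is optimal up to logarithms when $K\ge d$, since $d$ orthonormal actions embed the lower bound of Auer et al. (2002). It covers the range $d\ll T\ll d^2$, where an additive $d^2$ term makes a regret bound vacuous.

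### 4.2 Discussion

**Comparison with Other Efficient GLBs.** SGLB weights each action by its estimated curvature. Curvature mode instead retains it with probability comparable to a fixed multiple of its true curvature. The two spectral errors in Table 1 are therefore analogous but not identical.

SGLB and GLB-OMD keep some advantages. Their $\kappa_\star$ bounds cover every self-concordant link and carry smaller powers of $S$. For Poisson rewards, our factors of $L=e^S$ can also be large. Ding et al. (2021) use stochastic gradients for GLBs with i.i.d. contexts, but require an eigenvalue lower bound.

**Comparison with Other Reductions.** Jun et al. (2017) and Foster & Rakhlin (2020) reduce bandits to online regression, with a prescribed exploration rule. Theorem 1 changes the observation model and leaves exploration to the learner.

Its closest statistical relative is the asymptotic equivalence of Grama & Nussbaum (1998), which relates nonparametric generalized linear regression to Gaussian experiments for smooth functions and nonadaptive designs. Localizing with a pilot estimate from held-out data comes from that literature. Explicit kernels between observation models are studied by Brennan et al. (2018) and Lou et al. (2024). Our simulation is sequential, holds for adaptive designs in any dimension, and uses near-linear memory.

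**Origins of the Tools.** The rule that selects among levels follows the adaptation principle of Lepski et al. (1997). Training levels on disjoint data follows Auer (2002). Algorithm 2 uses the averaged least-squares iteration of Bach & Moulines (2013), and measures uncertainty by fitting random noise as in Lu & Van Roy (2017) and Ash et al. (2022).

## 5 CONCLUSION

Under Assumptions 1–3, a GLB can be converted online into a censored linear bandit, with near-linear overhead and a statistical cost independent of dimension. The results are theoretical, and the constants are far from practical. Three questions remain open: handling action sets that react to raw rewards, extending curvature mode to other links, and removing the powers of $S$ from the leading term.

## A PROOF OF THEOREM 1

### A.1 Main Proof

**Roadmap.** We bound the prediction error in an ideal process (Lemmas 1–2), convert it into a one-round divergence (Lemmas 3–4), and change measure. Appendix D collects the standard facts (F1)–(F4) and Lemma 8.

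Write $f_t$ and $j_t$ for the prediction and the index drawn in round $t$. Define

$$\mathcal E(f,z)=|\mu(f)-\mu(z)|\min\{|f-z|,1\}^3,\qquad \mathcal E_t=\mathcal E(f_t,z_t).$$

We enlarge the transcript by the indices $j_t$ and by the rewards of rounds with $j_t\ge1$. This record determines all the predictions. Rewards of rounds with $j_t=0$ are not recorded, since they affect only $y_t$.

Consider two modifications of step 4 of Algorithm 1.

- Under $\bar{\mathbb P}$, the output is drawn from $k_{f_t}(\cdot\mid\mu(z_t))$.
- Under $\bar{\mathbb Q}$, the output is drawn from $q_{z_t}$. The levels still run, but influence nothing else.

*Proof of Theorem 1.* **Removing the tails.** By Lemma 3 and a round-by-round coupling,

$$\mathrm{TV}(\mathbb P,\bar{\mathbb P})\le4Te^{-4\ell}\le e^{-3\ell}.$$

Under $\bar{\mathbb Q}$, the transcript is that of the censored linear bandit with noise density $\psi$. In units of $\sigma$, the unnormalized version of $\psi$ dominates $e^{-v^2/2}$ and equals it for $|v|\le\sqrt{8\ell}$. Its mass outside that interval is $2e^{-4\ell}/\sqrt{8\ell}$. Thus $\mathrm{TV}(\psi,\mathcal N(0,\sigma^2))\le e^{-4\ell}$, and $\mathrm{TV}(\mathbb Q,\bar{\mathbb Q})\le e^{-3\ell}$ on transcripts.

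**Stopping.** Let $B=CLS^2J^2\ell$ be the bound of Lemma 2, and let $\mathcal B=\{\sum_{t\le T}\mathcal E_t>B\}$. That lemma gives $\bar{\mathbb Q}(\mathcal B)\le e^{-2\ell}$.

Let $\widetilde{\mathbb P}$ follow $\bar{\mathbb P}$ in each round $t$ with $\sum_{s\le t}\mathcal E_s\le B$, and follow $\bar{\mathbb Q}$ in all other rounds. This is well defined because $\mathcal E_t$ is determined before $j_t$ and $y_t$ are drawn. The measures $\widetilde{\mathbb P}$ and $\bar{\mathbb P}$ agree on subsets of $\mathcal B^c$, so

$$\bar{\mathbb P}(E)\le\widetilde{\mathbb P}(E\cup\mathcal B). \tag{5}$$

**Changing measure.** Put $\alpha=1/(7S)$. The ratio $\Lambda=d\widetilde{\mathbb P}/d\bar{\mathbb Q}$ is a product of one-round ratios $\Lambda_t$. Before stopping, Lemma 4 bounds the conditional $\bar{\mathbb Q}$-expectation of $\Lambda_t^{1+\alpha}$ by $\exp(Cp\mathcal E_t)$. After stopping, $\Lambda_t=1$. The errors before stopping sum to at most $B$, so the corresponding supermartingale gives

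$$\mathbb E_{\bar{\mathbb Q}}\Lambda^{1+\alpha}\le e^{CpB}. \tag{6}$$

Choose $c_1$ small enough that $7SCp_0B\le1$. By Hölder's inequality,

$$\widetilde{\mathbb P}(E\cup\mathcal B)\le2\,\bar{\mathbb Q}(E\cup\mathcal B)^{\alpha/(1+\alpha)}\le2\big(\mathbb Q(E)+e^{-\ell}\big)^{1/(8S)}.$$

Together with (5) and $\mathrm{TV}(\mathbb P,\bar{\mathbb P})\le e^{-3\ell}$, this proves the second claim.

By Jensen's inequality and (6), $\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\bar{\mathbb Q})\le CpB/\alpha\le p/p_0$. Pinsker's inequality and (5) give

$$\mathbb P(E)\le\mathbb Q(E)+\sqrt{p/p_0}+e^{-2\ell}+2e^{-3\ell}.$$

Applying this to both $E$ and $E^c$ proves the first claim. □

### A.2 Supporting Lemmas

We split each iterate into a noise part and a signal part. Fix a level $j$ and drop its index. In a round with action $x$, let $z=x^\top\theta_\star$ and define

$$a=\mu'(z),\qquad \bar f=\Pi_{[z\pm\tau]}(f^{(j-1)}),\qquad \bar a=\mu'(\bar f),\qquad \rho=|\bar f-z|.$$

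The noise part $n$ starts at $0$. Whenever level $j$ is updated, it changes by

$$n\leftarrow(I-\gamma\bar axx^\top)n+\gamma(r-\mu(z))x. \tag{7}$$

The signal part is $w=u-n-\theta_\star$. In every round, before any update, put

$$\nu=x^\top n,\qquad b=x^\top w,\qquad \Delta=\mu(z+b)-\mu(z),\qquad G=b\Delta\ge0.$$

These quantities are used only in the analysis. We assume $c_0\le10^{-3}$.

**Lemma 1 (One-Step Progress).** *If level $j$ is updated in a round with $|\nu|\le\tau$, its new signal part $w^+$ satisfies*

$$\|w^+\|_2^2\le\|w\|_2^2-\gamma G+C\gamma a\rho^4,$$

*where $C$ does not depend on $c_0$.*

*Proof.* Write $h=f^{(j)}$. Since $x^\top u=z+b+\nu$, we have $w^+=w+\gamma(R-\Delta)x$, where

$$R=\big[\mu(z+b)-\mu(h)-\mu'(h)(z+b-h)\big]+(\bar a-\mu'(h))\nu.$$

Let $\omega=\max\{\rho,\min(|b|,\tau)\}\le\tau$. There are two cases.

- If $\omega<\tau$, then $|f^{(j-1)}-x^\top u|<3\tau$. Hence $h=f^{(j-1)}=\bar f$, the second term of $R$ vanishes, and $|z+b-h|\le2\omega$.
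- If $\omega=\tau$, then $|\nu|\le\omega$ and $|z+b-h|\le4\omega$.

By (F1), $\mu'(h)\le2\mu'(z+b)\le2(a+|\Delta|)$. By (F3), the first term of $R$ is therefore at most $32\omega^2(a+|\Delta|)$ in absolute value. Comparing the slopes at $\bar f$, $z$, $z+b$, and $h$ in turn gives

$$|\bar a-\mu'(h)|\le2\omega a+|\Delta|+8\omega(a+|\Delta|).$$

In both cases, then, $|R|\le42\omega^2a+(\omega+40\omega^2)|\Delta|$. By (F2), $\omega^2a\le a\rho^2+2\tau|\Delta|$. It follows that

$$|R|\le42a\rho^2+90\tau|\Delta|. \tag{8}$$

If $|b|\le1$, then $ab^2\le2G$ by (F2), and Young's inequality gives $42a\rho^2|b|\le G/8+Ca\rho^4$. If $|b|>1$, then $a\le2|\Delta|$, and $42a\rho^2|b|\le84\tau^2G\le G/8$. Thus

$$b(R-\Delta)\le-\tfrac34G+Ca\rho^4.$$

Since $\Delta^2\le LG$, (8) also gives $(R-\Delta)^2\le3LG+CLa\rho^4$. Expanding $\|w^+\|_2^2$ and using $\gamma L\le1/6$ completes the proof. □

**Lemma 2 (Cumulative Prediction Error).** *Under $\bar{\mathbb Q}$, with probability at least $1-e^{-2\ell}$, we have $\sum_t\mathcal E_t\le CLS^2J^2\ell$.*

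*Proof.* **Noise parts.** By Assumption 3, the process $(x_t,j_t,y_t)_{t\le T}$ under $\bar{\mathbb Q}$ does not use the rewards. Condition on this whole process and on the rewards assigned to levels below $j$. The weights $\bar a$ of level $j$ are then fixed, and its rewards are independent with their original laws.

By (7), at any time $n=\sum_s v_s(r_s-\mu(z_s))$ for fixed vectors $v_s$ with $\|v_s\|_2\le\gamma$. Moreover, $\sum_s\bar a_sv_sv_s^\top\preceq\gamma I$ by induction, because

$$\gamma(I-\gamma\bar axx^\top)^2+\gamma^2\bar axx^\top\preceq\gamma I.$$

Since $a_s\le2\bar a_s$, (F4) gives $\mathbb Ee^{\beta\nu}\le e^{2\gamma\beta^2}$ for $|\beta|\le1/\gamma$. Taking $\beta=\pm\tau/(4\gamma)$ yields

$$\Pr(|\nu|>\tau)\le2e^{-\tau^2/(8\gamma)}\le2e^{-4\ell}.$$

We work on the event that $|\nu_{t,j}|\le\tau_j$ for all $t$ and $j$. Since each signal part starts at $-\theta_\star$, summing Lemma 1 gives

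$$\sum_{t:j_t=j}G_{t,j}\le S^2/\gamma_j+C\sum_{t:j_t=j}a_t\rho_{t,j}^4. \tag{9}$$

**Charging errors to levels.** Define

$$X_{t,j}=\min\{G_{t,j},LS\},\qquad Z_t=L\tau_0^4+\sum_{j=1}^J\tau_j^2X_{t,j}.$$

Say that level $j\ge1$ *misses* in round $t$ if $|b_{t,j}|>2\tau_j$. By convention, level $0$ always misses. For a miss at $j\ge1$, (F2) gives $|\Delta_{t,j}|\ge a_t\tau_j$, and so $X_{t,j}\ge a_t\tau_j^2$. Hence every level $k\ge0$ that misses satisfies $a_t\tau_k^4\le Z_t$.

If level $j$ does not miss, its interval contains $z_t$. The projection then leaves an error of at most $6\tau_j$ and does not increase the previous error.

Fix $j$, and let $k$ be the largest level below $j$ that misses. If $k=j-1$, then $\rho_{t,j}\le\tau_j=2\tau_k$. Otherwise $\rho_{t,j}\le6\tau_{k+1}=12\tau_k$. Therefore

$$a_t\rho_{t,j}^4\le12^4Z_t\quad\text{for all }j. \tag{10}$$

If level $J$ does not miss, the same argument gives $|f_t-z_t|\le12\tau_k$ for a level $k$ that misses. Then $\mathcal E_t\le CZ_t$ by (F3).

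If level $J$ misses, we use $|f^{(J)}_t-z_t-b_{t,J}|\le4\tau_J$. With $\Delta=\Delta_{t,J}$, (F1) gives

$$|\mu(f_t^{(J)})-\mu(z_t)|\le|\Delta|+8\tau_J(a_t+|\Delta|)\le10|\Delta|\le5G_{t,J}/\tau_J.$$

Clipping to $[-S,S]$ only decreases $\mathcal E$ and ensures $\mathcal E_t\le2LS$. Thus $\mathcal E_t\le5X_{t,J}/\tau_J$. In all cases,

$$\mathcal E_t\le Cc_0^{-3}Z_t. \tag{11}$$

**Closing the recursion.** Let $Z=\sum_tZ_t$. Both $X_{t,j}$ and $a_t\rho_{t,j}^4$ are determined before $j_t$ is drawn. For each $j$, Lemma 8 with $u=4\ell$ and (10) give

$$\sum_tX_{t,j}\le4J\sum_{t:j_t=j}X_{t,j}+16JLS\ell,\qquad \sum_{t:j_t=j}a_t\rho_{t,j}^4\le\frac{12^4Z}{J}+4L\ell.$$

Combining these with (9),

$$\sum_tX_{t,j}\le4JS^2/\gamma_j+C'(Z+JLS\ell),$$

where $C'$ does not depend on $c_0$. Multiply by $\tau_j^2$ and sum over $j$. Since $T\tau_0^4\le1$ and $\sum_j\tau_j^2\le2c_0^2$,

$$Z\le L+128LS^2J^2\ell+2C'c_0^2(Z+JLS\ell).$$

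Fix $c_0$ so that $2C'c_0^2\le1/2$. Then $Z\le CLS^2J^2\ell$, and (11) proves the bound. The total failure probability is at most $(2TJ+2J)e^{-4\ell}\le e^{-2\ell}$. □

For the next two lemmas, note that in both modes $|\chi|\le1/S$ and $|(\log\pi)'|\le1$. The score satisfies $|s_z(y)|\le2$ and is 1-Lipschitz in $z$. We take $c_1\le1/24$, so that $2p(L+\bar r)\le1$ and $\pi\le1/4$.

**Lemma 3 (Validity of the Kernel).** *Let $f,z\in[-S,S]$. If $r$ lies in the convex hull of the reward support and $|r-\mu(f)|\le\bar r$, then $k_f(\cdot\mid r)$ is a sub-probability density. This includes $r=\mu(z)$. For a reward with parameter $z$, the output of step 4 is within total variation $4e^{-4\ell}$ of a draw from $k_f(\cdot\mid\mu(z))$.*

*Proof.* Put $\eta=(r-\mu(f))/\mu'(f)$. We first check that $1+\eta s_f\ge0$.

- *Uniform mode.* Here $|\eta|\le\kappa\bar r$ and $|s_f|\le1/(\kappa\bar r)$.
- *Poisson.* Here $s_f=1-1/S+\chi\in[0,1]$ and $\eta\ge-1$.
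- *Logistic.* With $\mu=\mu(f)$, we have $s_f=(1-1/S)(1-2\mu)+\chi$. Hence $|s_f-(\frac12-\mu)|\le(\frac12-\frac1S)+\frac1S=\frac12$, so $s_f\in[-\mu,1-\mu]$. Also $\eta\in[-1/(1-\mu),1/\mu]$.

Since $\chi$ is odd, (2) gives

$$\int k_f(y\mid r)\,dy=2\pi(f)\big(1+\eta(\log\pi)'(f)\big)\le2p\big(\mu'(f)+|r-\mu(f)|\big)\le1. \tag{12}$$

For the last claim, let $\zeta=r-\mu(z)$. Because the kernel is affine in $r$, its mean is $k_f(\cdot\mid\mu(z))$. For every $r$,

$$\|k_f(\cdot\mid r)\|_1\le2p(L+4LS+2|\zeta|)\le1+|\zeta|\le2e^{|\zeta|/2}.$$

Step 4 discards a reward only when $|\zeta|>\bar r-2LS\ge2L+8\ell$. By (F4), the discarded part has total absolute mass at most $2e^{-L-4\ell}\,\mathbb Ee^{|\zeta|}\le4e^{-4\ell}$. □

**Lemma 4 (One-Round Divergence).** *Let $f,z\in[-S,S]$ and $\alpha=1/(7S)$. Let $\Lambda$ be the likelihood ratio of $\bar q=k_f(\cdot\mid\mu(z))$ to $q_z$, both completed by an atom at $\bot$. Then $\mathbb E_{q_z}\Lambda^{1+\alpha}\le1+Cp\,\mathcal E(f,z)$.*

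*Proof.* We have $\bar q=q_f(1+\bar\eta s_f)$, where $\bar\eta=(\mu(z)-\mu(f))/\mu'(f)$. By (F1), $|\bar\eta|\le e^{2S}-1$. The score bound gives $q_f\le e^{4S}q_z$. The atom of $q_z$ at $\bot$ is at least $1/2$. Hence $\Lambda\le e^{7S}$ everywhere.

Let $\phi=\Lambda^{1+\alpha}-1-(1+\alpha)(\Lambda-1)$, so that $\mathbb E\Lambda^{1+\alpha}=1+\mathbb E\phi$. Since $\Lambda^\alpha\le1+\alpha(\Lambda-1)$, we have $\phi\le(\Lambda-1)^2$. For $\Lambda\ge2$, the bound $\Lambda^\alpha\le e$ gives $\phi\le(e-1)\Lambda\le4(\Lambda-1)$. Thus $\phi\le4|\Lambda-1|$ holds everywhere as well.

Suppose $|f-z|\le1$. By (F3), $|\bar\eta-(z-f)|\le(z-f)^2$. For almost every $v$ between $f$ and $z$, we have $|\partial_v^2q_v|\le5q_v\le5e^2q_z$. Taylor's theorem gives

$$|\bar q(y)-q_z(y)|\le C(z-f)^2q_z(y)\quad\text{for all }y\in\mathbb R.$$

The atoms at $\bot$ therefore differ by at most $C\pi(z)(z-f)^2$. By (2) and (F2),

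$$\mathbb E(\Lambda-1)^2\le C\pi(z)(z-f)^4\le Cp\,\mathcal E(f,z).$$

Suppose instead that $|f-z|>1$. By (12), (2), and (F2),

$$\mathbb E|\Lambda-1|\le2\int_{\mathbb R}(\bar q+q_z)\le4p\big(\mu'(f)+|\mu(f)-\mu(z)|+\mu'(z)\big)\le20p\,\mathcal E(f,z).\qquad\square$$

## B PROOF OF THEOREM 2

### B.1 Main Proof

By (4), it suffices to prove each bound in the censored linear bandit, with failure probability at most $4e^{-\ell}$.

**Part (a).** The retained rounds form a run of $\mathcal A$ against an adaptive adversary. Indeed, $\mathcal A$ is deterministic, so an adversary can simulate its choices and the censoring coins, and then present the next retained action set. The Gaussian noise in that round is fresh. After the last retained round, the adversary continues arbitrarily.

With probability at least $1-e^{-\ell}$, the squared gaps of the retained rounds therefore sum to at most $D$. Apply Lemma 8 to $\mathbf 1\{y_t\ne\bot\}\min(g_t,1)^2$ and use (2). With total failure probability at most $2e^{-\ell}$,

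$$\Sigma:=\sum_t\mu'(z_t)\min(g_t,1)^2\le48(D+\ell)/p=\widetilde O(LD).$$

If $g_t\le1$, then (F1) gives $\mu'(v)^2\le e\,\mu'(z_t)\mu'(z_t^\star)$ for all $v\in[z_t,z_t^\star]$. By Cauchy–Schwarz, these rounds contribute at most

$$2\sum_{t:g_t\le1}\sqrt{\mu'(z_t^\star)}\sqrt{\mu'(z_t)}\,g_t\le2\sqrt{\Sigma T/\kappa_\star}.$$

At most $\kappa_{\mathcal X}\Sigma$ rounds have $g_t>1$, and each costs at most $2LS$. This proves (a).

**Part (b).** The censoring coins are now independent of the action sets and of the learner's random bits. The retained rounds form a run of $\mathcal A$ on the stated random subsequence, so their gaps sum to at most $\mathcal R$ with probability at least $1-e^{-\ell}$.

Lemma 8, applied to $\mathbf 1\{y_t\ne\bot\}g_t\in[0,2S]$, gives $(p/\kappa)\sum_tg_t\le2\mathcal R+4S\ell$ outside a further event of probability $e^{-\ell}$. Finally, $\mathrm{Regret}_T\le L\sum_tg_t$. □

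### B.2 Supporting Lemma for Corollary 1

The following deterministic algorithm is essentially SGLB for the identity link, without its projection. Let $V_i$ follow (1), and put

$$h_i=\|x_i\|^2_{V_i^{-1}},\qquad \Phi_i=\sum_{s\le i}\log(1+h_s),\qquad \beta_i^2=\lambda S^2+\sigma^2(\Phi_{i-1}+2\ell).$$

Starting from $\hat\theta_1=0$, play a maximizer of $x^\top\hat\theta_i+\beta_i\|x\|_{V_i^{-1}}$ and update

$$\hat\theta_{i+1}=\hat\theta_i+(V_i+x_ix_i^\top)^{-1}x_i(y_i-x_i^\top\hat\theta_i).$$

The Woodbury identity implements this in $O(md)$ memory. Corollary 1 follows from Theorem 2(a) and the next lemma.

**Lemma 5.** *With probability at least $1-e^{-\ell}$, for all $n$,*

$$\sum_{i\le n}g_i^2\le8\beta_n^2\Phi_n,\qquad \Phi_n\le m\log(1+n)+m\varepsilon_m.$$

*Proof.* Let $w_i=\hat\theta_i-\theta_\star$, and let $\xi_i$ be the noise. Completing the square gives

$$\|w_{i+1}\|^2_{V_{i+1}}\le\|w_{i+1}\|^2_{V_i+x_ix_i^\top}=\|w_i\|^2_{V_i}+\xi_i^2-\frac{(\xi_i-x_i^\top w_i)^2}{1+h_i}.$$

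A Gaussian integral then shows that $\exp(\|w_i\|_{V_i}^2/(2\sigma^2)-\Phi_{i-1}/2)$ is a supermartingale. By Ville's inequality, $\|w_i\|_{V_i}\le\beta_i$ for all $i$ with probability at least $1-e^{-\ell}$. On this event, optimism and $h_i\le1$ give $g_i^2\le4\beta_i^2h_i\le8\beta_i^2\log(1+h_i)$.

By concavity of the log-determinant,

$$\log(1+h_i)\le\log\det V_{i+1}-\log\det V_i+\operatorname{Tr}(E_i)/\lambda.$$

Summing, and using (1) with the rank bound, proves the second claim. □

## C PROOF OF THEOREM 3

### C.1 Algorithm

Run Algorithm 1 in curvature mode with $p=p_0$ and $\ell=8S\log(4KT/\delta)$. Put $N=\lceil4\ell\rceil$ and $M=\lceil\log_2K\rceil+1$. Ties are broken by a fixed rule.

A *block* consists of $n$ rounds under a fixed policy. It starts from $u=0$ and independent vectors $v^1,\dots,v^N\sim\mathcal N(0,\sigma^2I)$. In each retained round it draws fresh $\xi^i\sim\mathcal N(0,\sigma^2)$ and updates

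$$u\leftarrow u+(y-x^\top u)x,\qquad v^i\leftarrow v^i+(\xi^i-x^\top v^i)x.$$

Let $\bar u$ and $\bar v^i$ be the averages over all $n$ rounds. The block assigns to any action $x$ the interval with center $x^\top\bar u$ and radius $7\sqrt N\max_i|x^\top\bar v^i|$.

> **Algorithm 2: Elimination with Noise Sketches**
>
> All sets below are functions of the current action set $\mathcal X$, recomputed in each round from the stored averages. Set $A_1=\mathcal X$. In epoch $h=1,2,\dots$:
>
> 1. Set $A_{h,1}=A_h$. For each stage $k=1,\dots,M$:
>    - Play uniformly from $A_{h,k}$ for $N$ blocks of length $2^h$.
>    - Give each action the narrowest of its $N$ intervals, with radius $w_{h,k}(x)$.
>    - Let $A_{h,k+1}$ consist of the $\lceil|A_{h,k}|/2\rceil$ actions of $A_{h,k}$ with the largest radii.
> 2. Give each $x\in A_h$ the narrowest of its $M$ intervals, with center $\hat z_h(x)$. Let $W_h$ be the largest resulting radius over $A_h$.
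> 3. Set $A_{h+1}=\{x\in A_h:\hat z_h(x)\ge\max_{A_h}\hat z_h-2W_h\}$.

There are at most $J$ epochs, so the algorithm stores $O(JMN^2)$ vectors. Each round computes their inner products with at most $K$ actions. This gives the stated memory and time.

### C.2 Main Proof

**Roadmap.** Lemma 6 controls the average radius under each stage's policy. Halving turns these averages into a bound on the largest radius, and elimination turns that bound into regret. By (4), we may work in the censored linear bandit.

**Valid intervals.** Future action sets are independent of completed blocks. By Lemma 6(i), all intervals evaluated during the run contain their true values, except with probability $3KT^2e^{-N}\le e^{-\ell}$. On this event an optimal action is never eliminated, and every action in $A_{h+1}$ has gap at most $4W_h$.

**Bounding the radii.** Take $x\in A_h$. Either $x$ is dropped after some stage $k$, or it is the only member of $A_{h,M}$. In both cases there is a stage $k$ in which at least half of $A_{h,k}$ has radius at least $w_{h,k}(x)$. Therefore

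$$W_h^2\le2\sum_{k=1}^M\frac1{|A_{h,k}|}\sum_{x\in A_{h,k}}w_{h,k}(x)^2.$$

Define $U_h(\mathcal X)=\min(W_h,1)^2\min_{x\in A_h}\mu'(x^\top\theta_\star)$. By (2) and Lemma 6(ii), except with probability $Te^{-N}\le e^{-\ell}$, every completed epoch satisfies

$$\mathbb E_{\mathcal X}U_h(\mathcal X)\le\Gamma2^{-h},\qquad \Gamma=CMN^2\sigma^2d/p.$$

For a round $t$ in epoch $h\ge3$, let $Y_t=U_{h-1}(\mathcal X_t)+U_{h-2}(\mathcal X_t)\in[0,2L]$. Epoch $h$ has at most $MN2^h$ rounds. By Lemma 8, outside a further event of probability $e^{-\ell}$,

$$\Sigma:=\sum_tY_t\le12JMN\Gamma+2L\ell=\widetilde O(Ld).$$

**Bounding the regret.** Consider a round $t$ in epoch $h\ge3$.

If $4W_{h-2}\le1$, every action of $A_{h-1}$ has gap at most $1$. The slope varies by a factor of at most $e$ on $[z_t^\star-1,z_t^\star]$, and $g_t\le4\min(W_{h-1},1)$. The round's regret is then at most $4e\sqrt{\mu'(z_t^\star)U_{h-1}(\mathcal X_t)}$.

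If $4W_{h-2}>1$, then $16\kappa_{\mathcal X}U_{h-2}(\mathcal X_t)\ge1$. The round's regret is at most $2LS\le32LS\kappa_{\mathcal X}U_{h-2}(\mathcal X_t)$.

The first two epochs contain at most $6MN$ rounds. Summing and applying Cauchy–Schwarz gives

$$\mathrm{Regret}_T\le4e\sqrt{\Sigma T/\kappa_\star}+32LS\kappa_{\mathcal X}\Sigma+12LSMN.$$

The last term is absorbed because $L\kappa_{\mathcal X}\ge1$. The total failure probability is at most $3e^{-\ell}$, so (4) completes the proof. □

### C.3 Supporting Lemma

**Lemma 6 (Noise Sketch).** *In the censored linear bandit, condition on the history before a stage with block length $n$.*

*(i) For each block and each fixed $x$, the interval contains $x^\top\theta_\star$ with probability at least $1-3e^{-N}$.*

*(ii) With probability at least $1-e^{-N}$, the stage's radius function $w$ satisfies $\mathbb E_x[\pi(x^\top\theta_\star)w(x)^2]\le270N^2\sigma^2d/n$, where $x$ is a fresh action from the stage's policy.*

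*Proof.* Let $\tilde x_t=x_t\mathbf 1\{y_t\ne\bot\}$. Within the stage, these vectors are i.i.d. and independent of the Gaussian noise.

(i) Condition on the $\tilde x_t$. The vectors $u-\theta_\star$ and $v^i$ obey the same linear recursion with the same noise law, and differ only in their initial values. Hence, for some matrix $P$ and some $V_0\ge0$,

$$x^\top(\bar u-\theta_\star)\sim\mathcal N(-x^\top P\theta_\star,V_0),\qquad x^\top\bar v^i\sim\mathcal N(0,V),$$

where $V=\sigma^2\|P^\top x\|_2^2+V_0$ and the $N$ copies are independent. Since $\sigma\ge S$, the error is at most $(1+\sqrt{2N})\sqrt V$ with probability at least $1-2e^{-N}$.

A standard Gaussian lies in $(-0.4,0.4)$ with probability less than $1/e$. Thus $\max_i|x^\top\bar v^i|\ge0.4\sqrt V$ with probability at least $1-e^{-N}$. The claim follows from $2.8\sqrt N\ge1+\sqrt{2N}$.

(ii) Let $H=\mathbb E\tilde x\tilde x^\top=\mathbb E_x[\pi(x^\top\theta_\star)xx^\top]\preceq I$, and consider one copy $v_t$. Since $(I-\tilde x\tilde x^\top)^2+\tilde x\tilde x^\top\preceq I$, induction gives $\mathbb Ev_tv_t^\top\preceq\sigma^2I$. Also, $\mathbb E[v_t\mid v_s]=(I-H)^{t-s}v_s$ for $t\ge s$. Therefore

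$$\mathbb E\|\bar v\|_H^2\le\frac2{n^2}\sum_{s=1}^n\mathbb E\Big[v_s^\top\sum_{k\ge0}H(I-H)^kv_s\Big]\le\frac{2\sigma^2d}n.$$

For one block, the $\pi$-weighted mean squared radius is at most $49N\sum_i\|\bar v^i\|_H^2$. Its expectation is thus at most $98N^2\sigma^2d/n$. By Markov's inequality, it exceeds $270N^2\sigma^2d/n$ with probability at most $1/e$. The $N$ blocks are independent, and $w$ is the pointwise minimum of their radii. □

## D STANDARD LEMMAS

**Lemma 7 (Self-Concordance).** *For the extended link, all $z,b\in\mathbb R$, and $\Delta=\mu(z+b)-\mu(z)$:*

- *(F1) $\mu'(z+b)\le e^{|b|}\mu'(z)$ and $|\mu'(z+b)-\mu'(z)|\le|\Delta|$.*
- *(F2) $\mu'(z)\min(|b|,1)\le2|\Delta|$.*
- *(F3) $|\Delta-\mu'(z)b|\le\mu'(z)b^2$ if $|b|\le1$.*
- *(F4) A reward with parameter $z\in[-S,S]$ satisfies $\log\mathbb Ee^{b(r-\mu(z))}\le\mu'(z)b^2$ if $|b|\le1$.*

*Proof.* Integrating $|\mu''|\le\mu'$ gives (F1). Integrating again gives

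$$|\Delta|\ge\mu'(z)(1-e^{-|b|}),\qquad |\Delta-\mu'(z)b|\le\mu'(z)(e^{|b|}-1-|b|),$$

which imply (F2) and (F3). For (F4), the log-moment generating function is $F(z+b)-F(z)-b\mu(z)$. By (F1) for the original link, it is at most $\mu'(z)(e^{|b|}-1-|b|)$. □

**Lemma 8 (Adapted Sums).** *Let $Y_1,\dots,Y_T\in[0,Y_{\max}]$ be adapted, with conditional means $\bar Y_t$. For $u>0$, each of the following holds with probability at least $1-e^{-u}$:*

$$\sum_tY_t\le2\sum_t\bar Y_t+Y_{\max}u,\qquad \sum_t\bar Y_t\le2\sum_tY_t+2Y_{\max}u.$$

*Proof.* Scale so that $Y_{\max}=1$. For $y\in[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_{s\le t}(Y_s-2\bar Y_s)$ and $\exp\sum_{s\le t}(\bar Y_s/2-Y_s)$ are supermartingales. Markov's inequality gives both bounds. □
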